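# The Exact Query Complexity of Black-box Attacks on Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based black-box attack sees a network only through its outputs, and its cost is the number of queries. Standard guarantees for zeroth-order attacks assume a smooth loss, certify only stationarity, and grow with the input dimension $d$. We determine the optimal cost, including its leading constant, for infinitely wide random networks, smooth or not. Suppose the network kernel satisfies $1-\kappa(1-s)\sim As^H$. Then $H=1$ for ReLU networks, and $H=2^{-L}$ for $L$ layers of binary or quantized activations. For a small $L_\infty$ radius $\epsilon$ and $1\ll n\ll d$, the best $n$-query attack moves the output by $(1+o(1))\sqrt{HAn}\,\epsilon^H$. This gives the whole optimal curve of success rate against queries. The lower bound covers all adaptive attacks, with exact answers, arbitrary query locations and unlimited computation. It is matched by a Frank-Wolfe type attack that keeps its iterate inside the perturbation cube and queries random vertices. When $H<1$, the usual small-radius gradient estimator attains a vanishing fraction of the optimum.

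## 1 Introduction

A small perturbation of the input can often change the prediction of a neural network. In the black-box setting the adversary must find this perturbation from output scores alone, and attacks are compared by plotting success rate against the number of queries. Each new attack raises this curve. It is natural to ask how high the curve can go.

Chen et al. (2018) proposed a zeroth-order Frank-Wolfe attack and proved that $T^2d$ queries give a Frank-Wolfe gap of $O(1/\sqrt T)$. Their work leaves three questions open. First, their ImageNet attack succeeds after about 15,000 queries although $d=268{,}203$, so the bound does not describe the regime in which the attack is used. Second, there is no lower bound against which to measure the attack. Third, the analysis needs smoothness, which they note fails for general networks. It fails most strongly for discontinuous models such as quantized networks, where gradients are uninformative and query attacks are most needed (Athalye et al., 2018).

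We answer these questions for random networks in the infinite-width limit. With discontinuous activations, the limit is a nowhere differentiable Gaussian field. Its fine scales look like noise to an attack that works at a coarser scale. They are not independent noise, however, and an attack with exact answers can cancel parts of them by clustering its queries. The main difficulty is to show that no such cancellation is worth its cost.

Our contributions are the following.

1. We prove that no adaptive attack with $n$ queries moves the output by more than $(1+o(1))\sqrt{HAn}\,\epsilon^H$, except with probability exponentially small in $n$. This holds in every dimension. The elementary variance bound has $2^{1-H}$ in place of $H$. It is sharp only for $H=1$, and for $L$ quantized layers it underestimates the number of queries by a factor of about $2^{L+1}$.
2. We give a Frank-Wolfe type $L_\infty$ attack that matches the bound for every $H\in(0,1]$ when $1\ll n\ll d$. The optimal success rate is therefore $\operatorname{erf}\big(\sqrt{HAn/2}\,\epsilon^H\big)+o(1)$.
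3. We show that for $H<1$, attacks based on random finite differences of small radius lose an unbounded factor, whatever momentum or step rule they use.

Section 2 reviews earlier work. Section 3 describes the model and the attack, and Section 4 states the theory. Section 5 computes the constants for specific networks, and Section 6 concludes.

## 2 Related Work

**Black-box Attacks:** Ilyas et al. (2018) and Chen et al. (2018) estimate gradients by random finite differences. Moon et al. (2019) and Andriushchenko et al. (2020) search directly over the vertices of the cube. The update in our attack is not new in form. It is a version of population-based incremental learning (Baluja, 1994), or the natural gradient step for product measures (Ollivier et al., 2017). What we add is a step size schedule and a proof of optimality.

**Random Networks:** Wide random networks converge to Gaussian processes with compositional kernels (Daniely et al., 2016; Lee et al., 2018). Daniely and Schacham (2020) and Bartlett et al. (2021) showed that white-box gradient methods find adversarial examples in random ReLU networks. De Palma et al. (2021) bounded the distance to the decision boundary in the Gaussian limit. These works do not count output queries.

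**Query Lower Bounds:** Głuch and Urbanke (2021) bounded the number of label queries through the entropy of the decision boundary. Kerger (2026) and Xia and Yuan (2026) proved lower bounds for optimization from exact function values. Those bounds concern worst-case functions and orders of magnitude. To our knowledge, no earlier result gives the leading constant for all adaptive algorithms on a nondifferentiable random field in high dimension.

**Optimization of Gaussian Fields:** For smooth fields, Subag (2021) introduced algorithms that move outward by orthogonal increments, and Huang and Sellke (2021) proved matching hardness for Lipschitz algorithms. Benning and Döring (2026) analyzed gradient span methods. Our attack also moves by orthogonal increments. Our lower bound uses Gaussian side information to reduce correlations (Eldan, 2020; El Alaoui and Montanari, 2022). It also uses the trace and rank inequality behind the bound of Welch (1974). A simple special case of Lemma 4.3 gives the bound of Asao and Gomi (2025) on the magnitude of a finite metric space, in its non-strict form.

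## 3 Methodology

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The projections onto a subspace $\mathcal S$ and its orthogonal complement are $P_{\mathcal S}$ and $P_{\mathcal S}^\perp$. We set $\operatorname{clip}(y,a)=\max\{-a,\min\{y,a\}\}$, applied coordinatewise to vectors. For $m\in[-1,1]^d$, let $\mathcal V(m)$ be the product distribution on $\{-1,1\}^d$ with mean $m$.

### 3.2 Problem Formulation

The network output is a centered continuous Gaussian process $f$ on $\mathbb R^d\setminus\{0\}$, with $d\ge2$ and

$$
\mathbb E f(x)f(x')=\kappa\Big(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big),\qquad \kappa(t)=\sum_{k\ge0}c_kt^k,\quad c_k\ge0,\quad \kappa(1)=1 .
$$

The predicted label is $\operatorname{sign}f(x)$. We write $\psi(s)=1-\kappa(1-s)$ and $\psi_\epsilon=\psi(\epsilon^2)$. It is convenient to represent $f(x)=W(\phi(x))$, where

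$$
\phi(x)=\bigoplus_{k\ge0}\sqrt{c_k}\,(x/\|x\|)^{\otimes k}
$$

and $W$ is the linear Gaussian process with $\mathbb E W(h)W(h')=\langle h,h'\rangle$.

The clean input $x_{\rm ori}$ is any fixed vector of norm $\sqrt d$, so its coordinates have unit scale. The perturbation sets are

$$
\mathcal X_\infty=\{x:\|x-x_{\rm ori}\|_\infty\le\epsilon\}\ \subset\ \mathcal X_2=\{x:\|x-x_{\rm ori}\|\le\epsilon\sqrt d\}.
$$

An *$n$-query attack* is a measurable randomized procedure that knows $\kappa$, observes $f$ exactly at $n$ adaptively chosen points, and outputs a point of the perturbation set. Its queries may lie outside that set.

### 3.3 Vertices vs. Finite Differences

The following heuristic motivates the attack and is not used in the proofs. Measure squared distances in units of $\epsilon^2d$ and variances in units of $\psi_\epsilon$. Suppose the iterate still has squared distance $u$ to travel, and probe a new direction at squared distance $s$. The new part of the answer has variance $s^H$. Its covariance with the slope at the final point, in the probed direction, is $H\sqrt s\,((u+s)/2)^{H-1}$. The slope variance explained by the probe is therefore

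$$
H^2s^{1-H}\big((u+s)/2\big)^{2H-2}.
$$

For $H<1$ this vanishes as $s\to0$ and is largest at $s=u$. The maximum $H^2u^{H-1}$ integrates to $H$ over $u\in[0,1]$.

So the probe should be as far from the iterate as the boundary is. A random vertex $v\sim\mathcal V(m)$ has this property automatically, since $\mathbb E\|v-m\|^2/d=1-\|m\|^2/d$.

### 3.4 Random-Vertex Frank-Wolfe Attacks

Algorithm 1 moves along Frank-Wolfe directions $v-m_t$. It samples its vertices instead of calling a linear minimization oracle. It steps toward vertices with low score and away from vertices with high score, and it caps each step so that the iterate stays in the cube.

> **Algorithm 1** Random-Vertex Frank-Wolfe Attack
>
> 1. **input:** number of rounds $T$, batch size $b$, step sizes $\{\gamma_t\}$
> 2. $m_0=0$, $\ \ell=\operatorname{sign}f(x_{\rm ori})$
> 3. **for** $t=0,\dots,T-1$ **do**
> 4. $\quad$ draw $v_1,\dots,v_b\sim\mathcal V(m_t)$ independently and query $y_i=\ell f(x_{\rm ori}+\epsilon v_i)$
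> 5. $\quad w_i=(\bar y-y_i)\big/\big(\sum_j(y_j-\bar y)^2\big)^{1/2}$, where $\bar y$ is the batch mean and $0/0=0$
> 6. $\quad q_t=\sum_iw_i(v_i-m_t)$
> 7. $\quad m_{t+1}=m_t+\operatorname{clip}(\gamma_tq_t,\,1-|m_t|)$
> 8. **output:** $x_{\rm ori}+\epsilon v$ with $v\sim\mathcal V(m_T)$

The attack makes $n=Tb+1$ queries.

## 4 Main Theory

This section states the lower bound and the matching guarantee. The proofs are in Appendix A, and the standard facts they use are in Appendix B.

### 4.1 Success Criterion

The *gain* of an output $x$ is

$$
\operatorname{gain}(x)=\operatorname{sign}(f(x_{\rm ori}))\,\big(f(x_{\rm ori})-f(x)\big).
$$

The attack succeeds if its gain exceeds the margin $|f(x_{\rm ori})|$. We make one assumption on the kernel.

**Assumption 4.1.** There are $A>0$ and $H\in(0,1]$ such that, as $s\downarrow0$, we have $\psi(s)\sim As^H$ and $s^{-H}\big(\kappa(-1+s)-\kappa(-1)\big)$ converges.

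The exponent $H$ measures the roughness of $f$. The condition at $-1$ is included because antipodal queries separate the even and odd parts of $f$. Section 5 verifies the assumption for ReLU and quantized networks of any depth.

### 4.2 Lower Bound for All Black-box Attacks

The first lemma reduces an arbitrary attack to a sequence of linear steps. Call a map $\Phi$ from a Euclidean unit ball to a Hilbert space *regular* if $\langle\Phi(m),\Phi(m')\rangle=\xi(\langle m,m'\rangle)$ for a polynomial $\xi$ with nonnegative coefficients and $\xi(2)\le C_0$. Here $C_0$ is any fixed constant. Write $J(m)$ for the derivative of $\Phi$ at $m$.

**Lemma 4.2.** Let $n\to\infty$. Let $z\in\mathbb R^n$ be a standard Gaussian vector conditioned on an event of probability $e^{-o(n)}$, and let $\zeta=\zeta(z)$ be a unit vector. There is a random variable $Y$ such that, with $\mathcal G_i=\sigma(Y,z_1,\dots,z_i)$ and $m_i=\mathbb E[\zeta\mid\mathcal G_i]$, the following hold uniformly over dimensions, regular maps and indices $i\le j$.

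(a) $\mathbb E\langle m_i,m_j-m_i\rangle^2=o(1)$.

(b) If the vectors $e_\alpha$ are $\mathcal G_i$-measurable and $\sum_\alpha\|e_\alpha\|^2\le1$, then $\mathbb E\sum_\alpha\|(J(m_j)-J(m_i))^*e_\alpha\|^2=o(1)$.

(c) Let $e_1,\dots,e_n$ be orthonormal, with $e_i$ a function of $z_1,\dots,z_{i-1}$. Let $\lambda_i>0$ be $\mathcal G_{i-1}$-measurable, and let $\Phi_0$ be deterministic with bounded norm. Then

$$
\Big|\mathbb E\sum_iz_i\langle e_i,\Phi(\zeta)-\Phi_0\rangle\Big|\le\Big(\mathbb E\sum_i\frac{\|J(m_{i-1})^*e_i\|^2}{\lambda_i}\Big)^{1/2}\Big(\mathbb E\sum_i\lambda_i\|m_i-m_{i-1}\|^2\Big)^{1/2}+o(\sqrt n).
$$

The second lemma is deterministic. It says that a combination of queries that picks up signal in degree $k$ must also pick up variance in every higher degree of the same parity. For $k\le K$, put

$$
\Pi_k=P_{\mathcal S}^{\otimes(k-1)}\otimes P_{\mathcal S}^\perp\otimes I^{\otimes(K-k)},
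$$

acting on the last $K$ slots of a tensor.

**Lemma 4.3.** Let $p_1,\dots,p_s$ be unit vectors and $L_1,\dots,L_s\in\mathcal S^\perp$. Let $K=k+2a$ with integers $k\ge1$ and $a\ge0$, and put $V_K=\sum_iL_i\otimes p_i^{\otimes K}$. For $l=1,\dots,j$, let $\mu_l\in\mathcal S^{\otimes(k-1)}$, let $0\le s_l\le s$, and let $Q_l$ project onto $\operatorname{span}\{p_i^{\otimes(k+a)}:i\le s_l\}$. Then

$$
\sum_i\langle L_i,p_i\rangle\Big\langle\sum_l\mu_l,\ p_i^{\otimes(k-1)}\Big\rangle\le\sqrt B\,\|\Pi_kV_K\|+E\,\|V_K\|,
$$

where

$$
B=\sum_{l,l'}\sqrt{(s-s_l)(s-s_{l'})}\,|\langle\mu_l,\mu_{l'}\rangle|,\qquad E=\sum_l\big\|(\mu_l^\top\otimes P_{\mathcal S}^\perp\otimes I^{\otimes a})Q_l\big\|_F .
$$

The points $p_i$ may be arbitrarily close together. In our application, $\mu_l$ represents the part of the output decided after query $s_l$, and Lemma 4.2(b) makes $E$ negligible.

**Theorem 4.4.** Under Assumption 4.1, for every $\eta>0$ there is $c>0$, depending only on $\eta$ and $\kappa$, with the following property. If $\epsilon\le c$ and $n\ge1/c$, then in every dimension every $n$-query attack with output $x\in\mathcal X_2$ satisfies

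$$
\mathbb P\Big(|f(x)-f(x_{\rm ori})|\ge\sqrt{(H+\eta)\,n\,\psi_\epsilon}\Big)\le e^{-cn}.
$$

**Remark 4.5.** The Cauchy-Schwarz inequality alone gives the theorem with $2^{1-H}$ in place of $H$, which settles $H=1$. For $H<1$, the theorem shows that an unavoidable share of every query is spent on scales that the attack cannot yet use.

### 4.3 Guarantee for the Random-Vertex Frank-Wolfe Attack

A coordinate of the iterate is described by a scalar Markov chain. Let $N_t$ be independent standard Gaussians, let $X_0=0$, and define

$$
Z_t=\sqrt{1-X_t^2}\,N_t,\qquad X_{t+1}=X_t+\operatorname{clip}(\gamma_tZ_t,1-|X_t|),\qquad u_t=1-\mathbb EX_t^2 .
$$

**Lemma 4.6.** Suppose Assumption 4.1 holds. Fix $T$ and $\gamma_0,\dots,\gamma_{T-1}\in(0,1)$. As $\epsilon\to0$, $b\to\infty$ and $d/b\to\infty$, the output $x$ of Algorithm 1 satisfies

$$
\frac{\operatorname{gain}(x)}{\sqrt{b\,\psi_\epsilon}}\ \longrightarrow\ \sum_{t=0}^{T-1}Hu_t^{H/2-1}\,\mathbb E[Z_t(X_{t+1}-X_t)]\quad\text{in probability.}
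$$

**Theorem 4.7.** Under Assumption 4.1, fix $\eta\in(0,1)$ and a sufficiently large $T=T(\eta,H)$. Let $\gamma_t=\big(H((1+\eta)T-t)\big)^{-1/2}$. As $\epsilon\to0$, $n\to\infty$ and $d/n\to\infty$, the output $x\in\mathcal X_\infty$ of Algorithm 1 with $b=\lfloor(n-1)/T\rfloor$ satisfies

$$
\mathbb P\Big(\operatorname{gain}(x)\ge\sqrt{(1-\eta)H\,n\,\psi_\epsilon}\Big)\to1 .
$$

The margin is the absolute value of a standard Gaussian. Theorems 4.4 and 4.7, with $\eta\downarrow0$, therefore give the optimal curve.

**Corollary 4.8.** Under Assumption 4.1, let $\epsilon\to0$, $d\epsilon^{2H}\to\infty$ and $HAn\epsilon^{2H}\to\tau^2$ with $\tau\in(0,\infty)$. For every perturbation set between $\mathcal X_\infty$ and $\mathcal X_2$, the supremum of the success probability over $n$-query attacks converges to $\operatorname{erf}(\tau/\sqrt2)$.

**Remark 4.9.** The answer does not depend on $d$. It is the same for all $L_p$ balls of radius $\epsilon d^{1/p}$ with $2\le p\le\infty$. The condition on $d$ is almost necessary. Dudley's entropy bound gives $\mathbb E\sup_{\mathcal X_2}|f(x)-f(x_{\rm ori})|=O(\sqrt d\,\epsilon^H)$, so adversarial examples typically do not exist when $d\epsilon^{2H}\to0$.

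### 4.4 Limitation of Finite-Difference Attacks

The next result applies to the spherical gradient estimator of Chen et al. (2018).

**Proposition 4.10.** Suppose Assumption 4.1 holds with $H<1$. Consider an attack that uses only $f(x_{\rm ori})$ and $n$ differences $f(x_i+\delta u_i)-f(x_i-\delta u_i)$. Here $x_i\in\mathcal X_2$ is chosen adaptively, and $u_i$ is then drawn uniformly from the unit sphere. If $\epsilon\to0$, $n\to\infty$, $d/n\to\infty$ and $\delta=o(\epsilon\sqrt d)$, then any output $x\in\mathcal X_2$ satisfies $\operatorname{gain}(x)/\sqrt{n\psi_\epsilon}\to0$ in probability.

## 5 Examples

Consider a fully connected network with $L$ hidden layers, Gaussian weights, no biases and normalized input. Scale its activation $\sigma$ so that $\mathbb E\sigma(X)^2=1$ for a standard Gaussian $X$. The infinite-width kernel $\kappa$ is the $L$-fold composition of $\kappa_1(t)=\mathbb E\sigma(X)\sigma(X')$, where $X$ and $X'$ are standard Gaussians with correlation $t$ (Daniely et al., 2016).

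### 5.1 ReLU Networks

Here $\kappa_1'(t)=1-\arccos(t)/\pi$ is continuous on $[-1,1]$ and equals $1$ at $t=1$. Assumption 4.1 holds with $H=A=1$ at every depth.

### 5.2 Binary and Quantized Networks

Let $\sigma$ be a nonconstant step function with finitely many jumps $\Delta_j$ at points $b_j$. When $t=1-s$, the point $b_j$ separates $X$ from $X'$ with probability $\big(\sqrt2\,e^{-b_j^2/2}/\pi+o(1)\big)\sqrt s$. Hence

$$
1-\kappa_1(1-s)=\tfrac12\mathbb E(\sigma(X)-\sigma(X'))^2\sim A_1\sqrt s,\qquad A_1=\frac1{\pi\sqrt2}\sum_j\Delta_j^2e^{-b_j^2/2}.
$$

Composition gives $H=2^{-L}$ and $A=A_1^{2(1-H)}$.

It remains to check the condition at $-1$. For $L=1$, apply the same computation to the even and odd parts of $\sigma$. For $L\ge2$ there are two cases. If $\sigma$ is even or odd almost everywhere, then so is $\kappa$, and the condition is immediate. Otherwise $|\kappa_1(-1)|<1$, the later layers are analytic at that point, and $\kappa(-1+s)-\kappa(-1)=O(\sqrt s)=o(s^H)$.

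**Table 1:** Optimal number of queries for a success rate of 50%, as $\epsilon\to0$ with $d\epsilon^{2H}\to\infty$. The entries are computed from Corollary 4.8, not measured.

| Network | $H$ | $A$ | Queries |
|---|---|---|---|
| ReLU, any depth | $1$ | $1$ | $0.455\,\epsilon^{-2}$ |
| sign, 1 layer | $1/2$ | $0.900$ | $1.01\,\epsilon^{-1}$ |
| sign, 2 layers | $1/4$ | $0.854$ | $2.13\,\epsilon^{-1/2}$ |
| sign, $L$ layers | $2^{-L}$ | $(8/\pi^2)^{1-H}$ | $0.455\cdot2^LA^{-1}\epsilon^{-2H}$ |

In this model, quantization removes the gradient but lowers the number of queries needed at small radii. By Proposition 4.10, an evaluation with small finite differences would overstate that number.

## 6 Conclusions and Future Work

We determined the optimal tradeoff between queries, distortion and success rate for score-based attacks on wide random networks. Up to scale, it depends on the architecture only through the roughness exponent. One Frank-Wolfe type attack attains it for every exponent, with only the step sizes changed.

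The results are asymptotic in $\epsilon$ at fixed depth, and they concern the infinite-width limit with random weights. Finite width, trained weights, and the exact constant at a fixed radius remain open.

## Appendix A. Proof of the Main Results

The letter $C$ denotes constants that do not depend on $n$, $d$ or $\epsilon$.

### A.1 Proof of Lemma 4.2

Write $\xi(t)=\sum_k\xi_kt^k$. Up to an isometry, $\Phi(m)=\bigoplus_k\sqrt{\xi_k}\,m^{\otimes k}$. Hence $\Phi$ and its first two derivatives are bounded on the unit ball by constants depending only on $C_0$.

Let $\theta$ be uniform on $[0,\sqrt n]$ and let $w$ be a standard Gaussian vector, independent of each other and of $z$. Put $Y=(\theta,\sqrt\theta\,\zeta+w)$ and $\Sigma_i=\operatorname{Cov}(\zeta\mid\mathcal G_i)$. Apply Lemma B.2 conditionally on $z_1,\dots,z_i$ and integrate in $\theta$. This gives

$$
\mathbb E\|\Sigma_i\|_F^2\le n^{-1/2}\quad\text{for every }i. \tag{A.1}
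$$

Let $\zeta'$ be an independent copy of $\zeta$ given $\mathcal G_i$. Both $\langle\zeta,\zeta'\rangle$ and $\langle\zeta,m_i\rangle$ have conditional mean $\|m_i\|^2$. Their conditional variances are at most

$$
\|\Sigma_i\|_F^2+2m_i^\top\Sigma_im_i\le3\|\Sigma_i\|_F . \tag{A.2}
$$

Part (a) follows by Jensen's inequality.

**Part (b).** We have $J(m)^*e_\alpha=\mathcal E_\alpha\Psi(m)$, where $\Psi(m)=\bigoplus_kk\sqrt{\xi_k}\,m^{\otimes(k-1)}$. The operator $\mathcal E_\alpha$ is obtained by flattening the symmetric tensor components of $e_\alpha$, so $\|\mathcal E_\alpha\|_F\le\|e_\alpha\|$. The operator norm of a second moment operator is at most its Frobenius norm. Therefore

$$
\mathbb E\Big[\sum_\alpha\|(J(\zeta)-J(m_i))^*e_\alpha\|^2\Bigm|\mathcal G_i\Big]\le\mathbb E\big[\langle\Psi(\zeta)-\Psi(m_i),\Psi(\zeta')-\Psi(m_i)\rangle^2\bigm|\mathcal G_i\big]^{1/2}.
$$

The kernel $\sum_kk^2\xi_kt^{k-1}$ of $\Psi$ is $C$-Lipschitz on $[-1,1]$. By (A.2), the right side is at most $C\|\Sigma_i\|_F^{1/2}$. The same bound holds with $j$ in place of $i$. The triangle inequality and (A.1) give (b).

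**Part (c).** The expected relative entropy of the law of $z$ given $Y$, with respect to $N(0,I_n)$, is $o(n)+I(z;Y)$. By Lemma B.2, the mutual information $I(z;Y)$ is at most $\sqrt n/2$.

Let $g_i$ be the increasing transform of $z_i$ that is standard Gaussian given $\mathcal G_{i-1}$. It is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Lemma B.3 and the chain rule for relative entropy give $\mathbb E\|z-g\|^2=o(n)$. By Bessel's inequality, replacing $z$ by $g$ in (c) costs $o(\sqrt n)$.

Put $M_i=\mathbb E[\Phi(\zeta)\mid\mathcal G_i]$ and $R_i=M_i-\Phi(m_i)$, and write $\Delta$ for the increment from $i-1$ to $i$. Then

$$
\mathbb E\,g_i\langle e_i,\Phi(\zeta)-\Phi_0\rangle=\mathbb E\,g_i\langle e_i,\Delta M_i\rangle,\qquad\Delta M_i=J(m_{i-1})\Delta m_i+\rho_i+\Delta R_i,
$$

where the Taylor remainder satisfies $\|\rho_i\|\le C\|\Delta m_i\|^2$. By Cauchy-Schwarz, the terms with $J$ sum to at most the product in (c). Since $\sum_i\mathbb E\|\Delta m_i\|^2\le1$, truncating $|g_i|$ at $n^{1/4}$ shows that $\sum_i\mathbb E|g_i|\|\rho_i\|=o(\sqrt n)$.

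It remains to treat $\Delta R_i$. Clearly $\sum_i\mathbb E\|\Delta R_i\|^2\le C$. Expanding $\|R_i\|^2$ in terms of $\xi$ and using (A.1) and (A.2) gives $\max_i\mathbb E\|R_i\|^2\to0$.

Fix $\beta>0$. Define $\chi(R)=\|R\|^2/(2\beta)$ for $\|R\|\le\beta$, and $\chi(R)=\|R\|-\beta/2$ otherwise. This function is convex and $1$-Lipschitz. Since $R_n=0$ and $\mathbb E[\Delta R_i+\rho_i\mid\mathcal G_{i-1}]=0$,

$$
\sum_i\mathbb E\big[\chi(R_i)-\chi(R_{i-1})-\langle\nabla\chi(R_{i-1}),\Delta R_i\rangle\big]\le\sum_i\mathbb E\|\rho_i\|\le C .
$$

Each bracket is nonnegative. It equals $\|\Delta R_i\|^2/(2\beta)$ outside the event $\mathcal B_i=\{\max(\|R_{i-1}\|,\|R_i\|)>\beta\}$, and $\max_i\mathbb P(\mathcal B_i)\to0$. Thus

$$
\sum_i\mathbb E|g_i|\|\Delta R_i\|\le\sqrt{2C\beta n}+C\Big(\sum_i\mathbb E\,g_i^2\mathbf 1_{\mathcal B_i}\Big)^{1/2}=\sqrt{2C\beta n}+o(\sqrt n).
$$

Letting $\beta\downarrow0$ completes the proof. ∎

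### A.2 Proof of Lemma 4.3

Flatten $V_K$ to the matrix $\mathsf V=\sum_i(L_i\otimes p_i^{\otimes a})(p_i^{\otimes(k+a)})^\top$, and let $\mathsf C_l=\mu_l^\top\otimes P_{\mathcal S}^\perp\otimes I^{\otimes a}$. Then

$$
\mathsf M_l:=\mathsf V\mathsf C_l^\top=\sum_i\langle\mu_l,p_i^{\otimes(k-1)}\rangle\,(L_i\otimes p_i^{\otimes a})(P_{\mathcal S}^\perp p_i\otimes p_i^{\otimes a})^\top
$$

is a square matrix. Because $\|p_i\|=1$ and $L_i\in\mathcal S^\perp$, the left side of the lemma equals $\sum_l\operatorname{tr}\mathsf M_l$.

The matrix $\mathsf V(I-Q_l)\mathsf C_l^\top$ has rank at most $s-s_l$. Let $P$ project onto its range. Then

$$
\operatorname{tr}\mathsf M_l=\operatorname{tr}(P\mathsf M_l)+\operatorname{tr}\big((I-P)\mathsf VQ_l\mathsf C_l^\top\big)\le\sqrt{s-s_l}\,\|\mathsf M_l\|_F+\|\mathsf VQ_l\mathsf C_l^\top\|_* .
$$

The last term is at most $\|V_K\|\,\|\mathsf C_lQ_l\|_F$. These terms sum to $E\|V_K\|$.

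Since $\mu_l\in\mathcal S^{\otimes(k-1)}$, the matrix $\mathsf M_l$ is the contraction of $\Pi_kV_K$ with $\mu_l$. After reordering slots and omitting zero matrices,

$$
\sum_l\sqrt{s-s_l}\,\|\mathsf M_l\|_F=\Big\langle\Pi_kV_K,\ \sum_l\sqrt{s-s_l}\;\mu_l\otimes\frac{\mathsf M_l}{\|\mathsf M_l\|_F}\Big\rangle\le\sqrt B\,\|\Pi_kV_K\| .\qquad∎
$$

### A.3 Proof of Theorem 4.4

Suppose the theorem fails for some $\eta$. Then there is a sequence of attacks with $\epsilon\to0$ and $n\to\infty$ for which the event in the theorem has probability $e^{-o(n)}$. By fixing their random seeds, we may assume that they are deterministic.

Let $p_1,\dots,p_n$ be the normalized queries, and let $p_0=x_{\rm ori}/\sqrt d$. Let $e_i$, $z_i$ and $G=\sum_iz_ie_i$ be given by Lemma B.1 for the vectors $\phi(p_1),\dots,\phi(p_n)$. We normalize the output and write it as

$$
x=\sqrt{1-r^2}\,p_0+r\zeta,\qquad0\le r\le\epsilon,\quad\zeta\perp p_0,\quad\|\zeta\|=1 .
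$$

Then $\|\phi(x)-\phi(p_0)\|^2\le(2^{1-H}+o(1))\psi_\epsilon$. By Lemma B.1 and the Gaussian and chi-square tail bounds, the event

$$
|\langle G,\phi(x)-\phi(p_0)\rangle|\ge\sqrt{(H+3\eta/4)n\psi_\epsilon},\qquad\|G\|^2\le(1+\eta/4)n \tag{A.3}
$$

has probability $e^{-o(n)}$. If $H=1$, this contradicts Cauchy-Schwarz. From now on $H<1$.

**Step 1: the relevant degrees.** Apply Lemma B.4 to the even and odd parts of $\kappa$. For each parity $\pi$,

$$
\sum_{K\ge k,\ K\equiv\pi}c_K=(A_\pi+o(1))k^{-H},\qquad A_\pi\ge0,\quad A_{\rm even}+A_{\rm odd}>0. \tag{A.4}
$$

Fix a large integer $M$. Let $\mathcal I$ be the set of integers in $[M^{-1}\epsilon^{-2},M\epsilon^{-2}]$ whose parity has $A_\pi>0$. The degree $k$ part of $\phi(x)-\phi(p_0)$ has squared norm at most $2c_k\min(1,k\epsilon^2)$. By (A.4), the degrees outside $\mathcal I$ contribute at most $C(M^{-H}+M^{H-1}+o(1))\psi_\epsilon$ in total. Rounding $r$ up to a positive multiple of $\epsilon/M$ changes $\phi(x)$ by a vector of squared norm at most $CM^{-2H}\psi_\epsilon$. In both bounds $C$ does not depend on $M$.

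Condition on (A.3), on the more likely sign of the inner product there, and on the most likely rounded value of $r$. The conditioning event is a function of $z$ and has probability $e^{-o(n)}$. Now $r\in[\epsilon/M,\epsilon]$ is deterministic. For $m\perp p_0$ with $\|m\|\le1$, put

$$
x(m)=\sqrt{1-r^2}\,p_0+rm,\qquad\Phi(m)=\psi_\epsilon^{-1/2}\bigoplus_{k\in\mathcal I}\sqrt{c_k}\,x(m)^{\otimes k}.
$$

Define $\Phi_0$ in the same way, with $p_0$ in place of $x(m)$. If $M$ is large enough, then under the conditional law

$$
|\mathbb E\langle G,\Phi(\zeta)-\Phi_0\rangle|\ge\sqrt{(H+\eta/2)n}. \tag{A.5}
$$

From now on constants may depend on $M$. The kernel of $\Phi$ is $\xi(t)=\psi_\epsilon^{-1}\sum_{k\in\mathcal I}c_k(1-r^2+r^2t)^k$. By (A.4), the sum $\sum_{k\in\mathcal I}c_k$ is of order $\psi_\epsilon$. Also $M^{-3}\le kr^2\le M$ for $k\in\mathcal I$. Hence $\Phi$ is regular, $\|\Phi_0\|\le C$, and

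$$
1/C\le\xi'\le C\ \text{ on }[0,1],\qquad\xi(1)-\xi(0)\le\psi(r^2)/\psi_\epsilon\le1. \tag{A.6}
$$

The maps $m\mapsto x(m)^{\otimes k}$ with $k\in\mathcal I$ are also regular, since $(1+r^2)^k\le e^M$.

**Step 2: weights.** For $k\in\mathcal I$ define

$$
\omega_k=kc_k\Big/\sum_{K\ge k,\ K\equiv k}c_K ,
$$

where congruences are modulo $2$. Summation by parts in (A.4) gives $\sum_{k\le j,\,k\equiv\pi}k^{1+H}c_k=(HA_\pi+o(1))j$ as $j\to\infty$. Since $\min\mathcal I\to\infty$, there is $h=H+o(1)$ such that

$$
\sum_{k\in\mathcal I,\ k\le j,\ k\equiv\pi}\omega_k\le hj\quad\text{for all }j\text{ and both parities }\pi. \tag{A.7}
$$

This is where the constant $H$ enters. In particular $\Omega:=\sum_{k\in\mathcal I}\omega_k\le C\epsilon^{-2}$.

**Step 3: a bound on the gradient information.** Take $\mathcal G_i$ and $m_i$ from Lemma 4.2. Fix an integer $N$. After adding fewer than $N$ queries at the outset, we may assume $n=Nb$. Put

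$$
t_l=\|m_{lb}\|^2,\qquad\varrho=\max_{0\le l\le l'\le N}|\langle m_{lb},m_{l'b}\rangle-t_l|,\qquad U_j=\sum_{i\le jb}\|J(m_{i-1})^*e_i\|^2 .
$$

Lemma 4.2(a) gives $\mathbb E\varrho\to0$. Write $X\lesssim X'$ if $\mathbb E(X-X')_+=o(n)$. We claim that for $1\le j\le N$,

$$
U_j\lesssim hb\sum_{l=1}^j\xi'(t_l). \tag{A.8}
$$

Let $s=jb$, $x_l=x(m_{lb})$ and $\mathcal S=\operatorname{span}(p_0,x_1,\dots,x_j)$. Let $P$ project onto the span of $\phi(p_1),\dots,\phi(p_s)$, and put $F=\|PJ(m_s)P_{\mathcal S}^\perp\|_F^2$. Since $J$ is bounded and $\dim\mathcal S\le N+1$, Lemma 4.2(b) gives $U_j\lesssim F$.

Write $PJ(m_s)P_{\mathcal S}^\perp=\sum_{i=1}^s\phi(p_i)L_i^\top$ with $L_i\in\mathcal S^\perp$, and let $V_K=\sum_iL_i\otimes p_i^{\otimes K}$. The number $F$ is the squared norm of this operator. It is also its inner product with $J(m_s)P_{\mathcal S}^\perp$. Therefore

$$
F=\sum_{K\ge0}c_K\|V_K\|^2,\qquad F=\frac r{\sqrt{\psi_\epsilon}}\sum_{k\in\mathcal I}kc_k\tau_k,\qquad\tau_k=\sum_i\langle L_i,p_i\rangle\langle x_j,p_i\rangle^{k-1}. \tag{A.9}
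$$

Apply Lemma 4.3 with $s_l=(l-1)b$ and

$$
\mu_1=x_1^{\otimes(k-1)},\qquad\mu_l=x_l^{\otimes(k-1)}-x_{l-1}^{\otimes(k-1)}\quad(2\le l\le j).
$$

For every $k\in\mathcal I$ and every $K=k+2a$ with $a\ge0$, this gives

$$
\tau_k\le\sqrt{B_k}\,\|\Pi_kV_K\|+E_{k,K}\|V_K\| . \tag{A.10}
$$

We estimate $B_k$, $E_{k,K}$ and $\|\Pi_kV_K\|$ in turn.

*The term $B_k$.* For $l\le l'$, the numbers $\langle x_l,x_{l'}\rangle^{k-1}$ and $\|x_l\|^{2(k-1)}$ differ by at most $M\varrho$. So the $\mu_l$ are orthogonal up to errors $O(\varrho)$. Summation by parts gives, for a constant $C_N$ depending on $N$,

$$
B_k\le b\sum_{l=1}^j\|x_l\|^{2(k-1)}+C_Nn\varrho,\qquad\text{and so}\qquad\frac{r^2}{\psi_\epsilon}\sum_{k\in\mathcal I}kc_kB_k\lesssim b\sum_{l=1}^j\xi'(t_l). \tag{A.11}
$$

*The term $E_{k,K}$.* We have $Q_1=0$. For $l\ge2$, the range of $Q_l$ has a $\mathcal G_{(l-1)b}$-measurable orthonormal basis of at most $n$ symmetric tensors. Slice one such tensor $e$ along its last $a$ slots. This gives symmetric tensors $e_\alpha$ of order $k$ with $\sum_\alpha\|e_\alpha\|^2=1$. If $J_k$ denotes the derivative of $m\mapsto x(m)^{\otimes k}$, then

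$$
\|(\mu_l^\top\otimes P_{\mathcal S}^\perp\otimes I^{\otimes a})e\|^2\le\frac1{(rk)^2}\sum_\alpha\big\|\big(J_k(m_{lb})-J_k(m_{(l-1)b})\big)^*e_\alpha\big\|^2 .
$$

Since $(rk)^{-2}\le C\epsilon^2$, Lemma 4.2(b) gives

$$
\mathbb E\,E_{k,K}^2=o(n\epsilon^2)\quad\text{uniformly in }k\text{ and }K. \tag{A.12}
$$

*The terms $\|\Pi_kV_K\|$.* The projections $\Pi_1,\dots,\Pi_K$ are mutually orthogonal, so $\sum_k\|\Pi_kV_K\|^2\le\|V_K\|^2$. Exchanging slots $k$ and $k+1$ fixes $V_K$ and turns $\Pi_{k+1}$ into a subprojection of $\Pi_k$. Hence $\|\Pi_kV_K\|$ is nonincreasing in $k$. By (A.7) and summation by parts,

$$
\sum_{k\in\mathcal I,\ k\le K,\ k\equiv K}\omega_k\|\Pi_kV_K\|^2\le h\|V_K\|^2 . \tag{A.13}
$$

Now multiply (A.10) by $r\psi_\epsilon^{-1/2}\omega_kc_K$ and sum over all pairs $(k,K)$ for which it was stated. For fixed $k$ we have $\sum_K\omega_kc_K=kc_k$, so the left sides sum to $F$. Cauchy-Schwarz, (A.9) and (A.13) give

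$$
F\le\Big(\frac{r^2}{\psi_\epsilon}\sum_kkc_kB_k\Big)^{1/2}\sqrt{hF}+\Big(\frac{r^2}{\psi_\epsilon}\sum_{k,K}\omega_kc_KE_{k,K}^2\Big)^{1/2}\sqrt{\Omega F}.
$$

Note that $r^2\psi_\epsilon^{-1}\sum_{k\in\mathcal I}kc_k=\xi'(1)\le C$. By (A.12), $\Omega$ times the second bracket has expectation $o(n)$. Dividing by $\sqrt F$, squaring and using (A.11) proves (A.8).

**Step 4: conclusion.** Apply Lemma 4.2(c) with the weight $\Lambda_l=\xi'(t_{l-1})$ throughout block $l$. By orthogonality of martingale increments, convexity of $\xi$ on $[0,1]$ and (A.6),

$$
\mathbb E\sum_i\lambda_i\|m_i-m_{i-1}\|^2=\mathbb E\sum_{l=1}^N\xi'(t_{l-1})(t_l-t_{l-1})\le\xi(1)-\xi(0)\le1 .
$$

Put $D_j=U_j-hb\sum_{l\le j}\Lambda_l$. Then $|D_j|\le Cn$, and (A.8) gives $D_j\lesssim Cb$ with $C$ independent of $N$. Summation by parts gives

$$
\sum_{l=1}^N\frac{U_l-U_{l-1}}{\Lambda_l}=hn+\frac{D_N}{\Lambda_N}+\sum_{l=1}^{N-1}D_l\Big(\frac1{\Lambda_l}-\frac1{\Lambda_{l+1}}\Big).
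$$

The coefficients of the $D_l$ sum to $1/\Lambda_1\le C$. Each is at least $-C\varrho$, because $\|m_{lb}-m_{(l-1)b}\|^2\ge0$ implies $t_l\ge t_{l-1}-2\varrho$. The expectation of the display is therefore at most $(H+C/N+o(1))n$.

Lemma 4.2(c) now bounds the left side of (A.5) by $\sqrt{(H+C/N+o(1))n}$. This is a contradiction when $N$ is large. ∎

### A.4 Proof of Lemma 4.6

In this proof $v\cdot v'=\langle v,v'\rangle/d$, and limits of random quantities are in probability. By symmetry we may condition on $f(x_{\rm ori})>0$, which affects only the first observation.

**The local kernel.** Let $\varphi(v)=\phi(x_{\rm ori}+\epsilon v)/\sqrt{\psi_\epsilon}$ and $\bar\varphi(m)=\mathbb E_{v\sim\mathcal V(m)}\varphi(v)$. For $v\cdot v=v'\cdot v'=1$, put $(\alpha,\alpha',s)=(v\cdot x_{\rm ori},\,v'\cdot x_{\rm ori},\,v\cdot v')$. The cosine of the angle between the two inputs is

$$
\frac{1+\epsilon(\alpha+\alpha')+\epsilon^2s}{\sqrt{(1+2\epsilon\alpha+\epsilon^2)(1+2\epsilon\alpha'+\epsilon^2)}}=1-\epsilon^2\Theta(\epsilon,\alpha,\alpha',s),
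$$

where $\Theta$ is smooth and $\Theta(0,\alpha,\alpha',s)=1-s-(\alpha-\alpha')^2/2$. Thus

$$
\langle\varphi(v),\varphi(v')\rangle=\psi_\epsilon^{-1}-D(\alpha,\alpha',s),\qquad D=\psi(\epsilon^2\Theta)/\psi_\epsilon .
$$

The function $D$ is uniformly bounded. Since $\kappa'$ and $\kappa''$ are nonnegative and nondecreasing on $[0,1)$, we have $\psi'(y)\sim HAy^{H-1}$ and $|\psi''(y)|\le Cy^{H-2}$ as $y\downarrow0$.

Fix $u\in(0,2]$. It follows that $D$ has uniformly bounded first and second derivatives near $(0,0,1-u)$. Along points tending to $(0,0,1-u)$,

$$
D\to u^H,\qquad\partial_sD\to-Hu^{H-1}. \tag{A.14}
$$

Because $D$ is bounded, its first-order Taylor expansion at such a point has error at most $C$ times the squared displacement, for all displacements.

**Induction hypothesis.** We show by induction that $m_t\cdot x_{\rm ori}\to0$ and that the empirical law of the coordinates of $m_t$ converges to the law of $X_t$. This is clear for $t=0$. Fix $t$, and write $m=m_t$, $m^+=m_{t+1}$, $u=u_t$ and $\sigma=u^{H/2}$. Note that $u\ge\prod_{j<t}(1-\gamma_j^2)>0$.

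For the analysis only, we add $W(\bar\varphi(m_t))$ to the observations at the start of each round. We condition on the observations so far, on the likely event that $(m\cdot x_{\rm ori},m\cdot m)$ is close to $(0,1-u)$. Let $G$ be the corresponding vector from Lemma B.1. It satisfies $\|G\|^2=O_P(b)$.

**The answers are nearly independent.** The vectors $h_i=\varphi(v_i)-\bar\varphi(m)$ are independent, centered and bounded. By (A.14), $\|h_i\|\to\sigma$.

Their covariance operator has norm $O(1/d)$. To see this, let $v,v'\sim\mathcal V(m)$ be independent, and let $g(v)$ have mean zero and variance one. Then $\|\mathbb E\,g(v)\varphi(v)\|^2=-\mathbb E\,g(v)g(v')D$. Expand $D$ at the mean of its three arguments. Terms that depend on at most one of $v,v'$ contribute zero. The term $(v-m)\cdot(v'-m)$ contributes $O(1/d)$ by Bessel's inequality. The Taylor remainder has $L_2$ norm $O(1/d)$.

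Let $e_i$ and $z_i$ be the Gram-Schmidt vectors and Gaussian variables of this round. The vector $z$ is standard Gaussian and independent of the past and of the $v_i$. The projection of $h_i$ onto the span of all earlier observed vectors has mean square $O(b/d)$. So does the conditional mean of $W(h_i)$ given the earlier observations. Hence

$$
\sum_i\|h_i-\sigma e_i\|^2=o_P(b),\qquad\sum_i(W(h_i)-\sigma z_i)^2=o_P(b). \tag{A.15}
$$

In particular, the weights in Algorithm 1 satisfy $\|w+z/\sqrt b\|\to0$.

**The update.** The matrix with columns $v_i-m$ has operator norm $O_P(\sqrt d)$ by Lemma B.5. So $q_t$ is within $o_P(\sqrt d)$ of

$$
q=-b^{-1/2}\sum_iz_i(v_i-m).
$$

Given $z$, the coordinates $q_j$ are independent. With high probability over $z$ they have bounded fourth moments, and by Lindeberg's argument their laws approach $N(0,1-m_j^2)$ uniformly in $j$.

The clipping map is Lipschitz, so the law of large numbers gives three conclusions. First, the empirical law of $m^+$ converges to the law of $X_{t+1}$. Second,

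$$
q\cdot(m^+-m)\to\mathbb E[Z_t(X_{t+1}-X_t)]. \tag{A.16}
$$

Third, since clipping is odd, $y\cdot(m^+-m)\to0$ for every $y$ that satisfies $y\cdot y\le1$ and is conditionally independent of this round. Taking $y=x_{\rm ori}$ completes the induction.

**The gain in one round.** Let $\Delta=\bar\varphi(m^+)-\bar\varphi(m)$, which has bounded norm. By Lemma B.1,

$$
W(\Delta)=\langle G,\Delta\rangle+\sum_iz_i\langle e_i,\Delta\rangle+O_P(1).
$$

Let $\tilde m^+$ and $\tilde\Delta$ come from a conditionally independent copy of the round. The overlaps $m^+\cdot\tilde m^+$, $m^+\cdot m$ and $m\cdot\tilde m^+$ all tend to $1-u$. By (A.14), $\langle\Delta,\tilde\Delta\rangle\to0$. Conditionally on the past,

$$
\mathbb E\langle G,\Delta\rangle^2\le\|G\|^2\big(\mathbb E\langle\Delta,\tilde\Delta\rangle^2\big)^{1/2}=o_P(b).
$$

In the second term, (A.15) and the independence of $z$ let us replace $e_i$ by $h_i/\sigma$ at cost $o_P(\sqrt b)$. For $m'\in\{m,m^+\}$, put $\theta_i=(v_i-m)\cdot m'$. Expanding $D$ at $(m\cdot x_{\rm ori},\,m'\cdot x_{\rm ori},\,m\cdot m')$ gives

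$$
\langle h_i,\bar\varphi(m')\rangle=\beta\theta_i+O\big(\theta_i^2+|(v_i-m)\cdot x_{\rm ori}|+1/d\big),
$$

where $\beta\to Hu^{H-1}$ does not depend on $i$.

The operator norm bound gives $\sum_i\theta_i^2=O_P(1)$. So the errors, multiplied by $z_i$ and summed, are $O_P(\max_i|z_i|+b/\sqrt d)=o_P(\sqrt b)$. Since $\sum_iz_i\theta_i=-\sqrt b\;q\cdot m'$, (A.16) yields

$$
W(\Delta)/\sqrt b\to-Hu^{H/2-1}\,\mathbb E[Z_t(X_{t+1}-X_t)].
$$

Now sum over $t$. The two remaining terms are $W(\bar\varphi(0)-\varphi(0))$ and $W(\varphi(v)-\bar\varphi(m_T))$, where $v$ is the output vertex. The first is $O_P(1)$ because its argument is deterministic and bounded. The second is $O_P(1)$ by the argument for (A.15). ∎

### A.5 Proof of Theorem 4.7

For $a>0$ we have

$$
y^2-y^4/a^2\le\operatorname{clip}(y,a)^2\le y\operatorname{clip}(y,a)\le y^2 .
$$

Apply this with $y=\gamma_tZ_t$ and $a=1-|X_t|$, noting that $y=0$ when $a=0$. Both $u_t-u_{t+1}$ and $\gamma_t\mathbb E[Z_t(X_{t+1}-X_t)]$ then lie in $[\gamma_t^2u_t-12\gamma_t^4,\ \gamma_t^2u_t]$.

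The stated step sizes satisfy $\gamma_t^2=O(1/T)$, with constants depending on $\eta$ and $H$. Hence $u_t=\prod_{j<t}(1-\gamma_j^2)+O(1/T)$, and

$$
u_t^H=1-\frac t{(1+\eta)T}+O(1/T).
$$

Each term of the sum in Lemma 4.6 equals

$$
H\gamma_tu_t^{H/2}\big(1+O(1/T)\big)=\sqrt{\frac H{(1+\eta)T}}\,\big(1+O(1/T)\big).
$$

So $\operatorname{gain}(x)/\sqrt{n\psi_\epsilon}$ converges in probability to $\sqrt{H/(1+\eta)}\,(1+O(1/T))$. This exceeds $\sqrt{(1-\eta)H}$ when $T$ is large. ∎

### A.6 Proof of Proposition 4.10

Put $\delta_i=\delta/\|x_i\|=o(\epsilon)$ and

$$
h_i=\big(\phi(x_i+\delta u_i)-\phi(x_i-\delta u_i)\big)\big/\sqrt{\psi(\delta_i^2)} .
$$

Use the function $D$ of Section A.4, centered at $x_i$ and with $\delta_i$ in place of $\epsilon$. By (A.14), $\|h_i\|^2\to2^{1+H}$.

Let $h_i'$ be a conditionally independent copy of $h_i$. Then $\langle h_i,h_i'\rangle$ is an alternating sum of four values of $D$, at points of root mean square size $O(d^{-1/2})$. So $\mathbb E\langle h_i,h_i'\rangle^2=O(1/d)$. The projection of $h_i$ onto the span of the earlier observed vectors therefore has mean square $O(\sqrt{n/d})$. It follows that $\mathbb E\|e_i-h_i/\|h_i\|\|^2\to0$ uniformly in $i$.

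Fix $M$. By (A.4), the part of $h_i$ in degrees at most $M/\epsilon^2$ has squared norm at most $C(M\delta_i^2/\epsilon^2)^{1-H}\to0$. So the part of $G=\sum_iz_ie_i$ in those degrees has mean square $o(n)$. The part of $\phi(x)-\phi(x_{\rm ori})$ in the remaining degrees has squared norm at most $CM^{-H}\psi_\epsilon$. By Lemma B.1 and Cauchy-Schwarz,

$$
|\operatorname{gain}(x)|\le\big(CM^{-H/2}+o_P(1)\big)\sqrt{n\psi_\epsilon},
$$

with $C$ independent of $M$. Let $M\to\infty$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1** (Gaussian conditioning). Suppose $W(h_1),\dots,W(h_n)$ are observed. Each $h_i$ is a finite linear combination of vectors $\phi(x)$, chosen from an independent random seed and the earlier observations. Let $e_1,\dots,e_n$ be the Gram-Schmidt orthonormalization of the $h_i$. When $h_i$ is redundant, take $e_i$ from an auxiliary space orthogonal to every $\phi(x)$. Then the $z_i=W(e_i)$ are independent standard Gaussians, independent of the seed, and $e_i$ is a function of the seed and $z_1,\dots,z_{i-1}$. For any further such $h$, the variable $W(h)$ is conditionally Gaussian with variance at most $\|h\|^2$ and mean $\langle G,h\rangle$, where $G=\sum_iz_ie_i$.

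This follows by applying the usual formula for Gaussian conditioning once per observation.

**Lemma B.2** (Eldan, 2020; El Alaoui and Montanari, 2022). Let $\zeta$ be a bounded random vector, and let $y_\theta=\sqrt\theta\,\zeta+w$ with $w$ an independent standard Gaussian vector. Then $I(\zeta;y_\theta)\le\theta\,\mathbb E\|\zeta\|^2/2$, and

$$
\frac d{d\theta}\,\mathbb E\operatorname{tr}\operatorname{Cov}(\zeta\mid y_\theta)=-\mathbb E\|\operatorname{Cov}(\zeta\mid y_\theta)\|_F^2 .
$$

**Lemma B.3** (Talagrand, 1996). Let $z$ be a real random variable with a density, and let $g$ be its increasing transform with law $N(0,1)$. Then $\mathbb E(z-g)^2\le2\,\mathrm{KL}(\operatorname{law}(z)\,\|\,N(0,1))$.

**Lemma B.4** (Karamata's theorem; Feller, 1971, Section XIII.5). Let $a_k\ge0$ be summable, and let $0<H<1$ and $B\ge0$. If $\sum_ka_k(1-(1-s)^k)=(B+o(1))s^H$ as $s\downarrow0$, then $\sum_{K\ge k}a_K=(B/\Gamma(1-H)+o(1))k^{-H}$. The case $B=0$ follows directly by taking $s=1/k$.

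**Lemma B.5** (Vershynin, 2018, Theorem 4.4.5). A $d\times b$ matrix with $b\le d$ and independent centered entries bounded by $2$ has operator norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$.
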